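# On the Number of Change-points Selected by the Fused Group Lasso in High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many change points the fused group lasso can report for $p$ series of length $n$ whose means share $s$ changes. The penalty is uniform and its level $\lambda$ is deterministic. A recent bound of Song on this number assumes mixing of each series separately, and its right-hand side exceeds $n$. We show that it cannot be improved below $n-1$. For every $p\ge3$ and $\lambda$, there is a panel with two changes, in which the noise of each series is exactly iid $N(0,1)$, such that all $n-1$ time points are selected with probability at least $1-C\sqrt{np}/\lambda$. When the series are also independent, we show that the worst-case expected number of selected points has exact order $\min\{n,\ s\log(2n/s)+(s^2np^2/\lambda^2)^{1/3}\}$. This holds for $s\ge2$ and $\lambda^2\ge np/s$, provided $p\ge\log n$ or $\lambda^2\ge n\log n$.

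## 1 Introduction

A panel of economic or financial series is often segmented by minimizing squared error plus the sum of the Euclidean norms of the fitted jumps. This is the fused group lasso, or group fused lasso, of Bleakley and Vert [3], a multivariate form of the fused lasso [13]. Its output is a list of dates, which is useful only if it is short. The *goal* of this paper is to find out how long the list can be.

Song [11] studies the method for nonstationary panels with temporally dependent noise. Theorems 1 and 2 there bound the number of selected points by $64\phi_{\max}s/\kappa^2$, where $\phi_{\max}$ is the largest eigenvalue of the Gram matrix and $\kappa$ is a restricted eigenvalue. Inequalities of this form come from sparse regression [2], [6]. For well conditioned designs they say that the selected model has size $O(s)$. For the change point design, however, the bound is larger than $n$ (Remark I). It is natural to ask whether this reflects the proof or the estimator. A distinctive feature of [11] turns out to decide the matter: its assumptions concern one series at a time and leave the dependence between series free.

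Earlier work on false change points mainly treats one series. Qian and Jia [9] and Rojas and Wahlberg [10] show that consecutive jumps of the same sign, a *staircase*, defeat exact recovery. Our examples use the vector form of their signal. Lin et al. [5] note that an earlier error bound assumes a bounded number of estimated changes, and that in experiments this number is often large. For one series, Stein's identity [12] equates degrees of freedom with the expected number of fitted pieces [14]. Meyer and Woodroofe [8] use this identity for isotonic regression, where the number of pieces is logarithmic for a flat mean and at most of cube-root order for a bounded monotone one. See [4] for the corresponding limit theory of concave majorants. We borrow the idea of counting pieces by a divergence. For group penalties the full divergence no longer counts pieces [15], so we use a local divergence in one data-dependent direction. For several series, [3] analyzes a single change and [17] gives pointwise error bounds. We know of no earlier published result that gives the order of the model size when $p>1$.

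Our contributions are as follows. *First*, we construct $p\ge3$ series, each with iid Gaussian noise, on which the estimator selects every time point with probability tending to one as $\lambda^2/(np)\to\infty$. This covers the tuning of [11]. *Second*, for independent Gaussian series and the range of $\lambda$ given in the abstract, we prove matching finite-sample upper and lower bounds. They show that no bound free of $p$ holds below order $n$, even at that tuning. *Third*, we show that for large enough $\lambda$, an independent white component in the noise restores a nontrivial bound, whatever the dependence in the rest of the noise.

Section 2 describes the estimator and the noise. Section 3 states the results, and Section 4 illustrates them for two changes. The proofs are in the appendix.

## 2 Problem Setup

### 2.1 Problem Specification

We observe
$$Y_t=\theta_t+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,n,\quad n\ge4.$$
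Let $\Theta_s$ be the set of signals with $\theta_{t+1}\ne\theta_t$ for at most $s$ values of $t$. For a deterministic $\lambda>0$, the estimator $\hat\theta$ minimizes
$$\frac12\sum_{t=1}^n\|Y_t-\vartheta_t\|^2+\operatorname{pen}(\vartheta),\qquad \operatorname{pen}(\vartheta)=\lambda\sum_{t=1}^{n-1}\|\vartheta_{t+1}-\vartheta_t\|+\iota\lambda\|\vartheta_1\|. \tag{1}$$
Here $\iota=0$ in [3] and $\iota=1$ in [11]. All results hold for both choices. The elements of
$$\widehat{\mathcal M}=\{1\le t<n:\hat\theta_{t+1}\neq\hat\theta_t\}$$
are called *knots*.

The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Intervals consist of integers. We write
$$S_J=\sum_{t\in J}\varepsilon_t,\qquad \nabla f_t=f_t-f_{t-1},\qquad \Delta f_t=f_{t+1}-2f_t+f_{t-1}.$$

**Remark I:** Problem (1) is problem (5) of [11] with one constant basis function, and our $\lambda$ is $np$ times the parameter there. In our scale, Theorem 1 of [11] takes $\lambda^2$ to be a large multiple of $np\log(np)$. Theorem 2 there takes $\lambda^2$ at least of order $pn^{1+\delta}$ with $\delta>0$. The design for each series is the lower triangular matrix of ones. Testing with the vector of ones gives $\phi_{\max}\ge n/3$, and testing with one active coordinate gives $\kappa^2\le1$. Hence $64\phi_{\max}s/\kappa^2>n$.

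#### 2.1.1 A Dual Representation

The solution is characterized by vectors $u_0,\dots,u_n$ and numbers $\mu_1,\dots,\mu_{n-1}\ge0$ satisfying
$$\nabla u_t=\hat\theta_t-Y_t,\qquad \hat\theta_{t+1}-\hat\theta_t=\mu_tu_t,\qquad \|u_t\|\le\lambda,\qquad \mu_t(\lambda-\|u_t\|)=0. \tag{2}$$
Here $u_n=0$, and $u_0$ is a subgradient of $\iota\lambda\|\cdot\|$ at $\hat\theta_1$. By convex duality,
$$\Phi(Y):=\max_\vartheta\Big\{\langle Y,\vartheta\rangle-\tfrac12\|\vartheta\|^2-\operatorname{pen}(\vartheta)\Big\}=\min_{\tilde u}\tfrac12\|Y+\nabla\tilde u\|^2=\tfrac12\|\hat\theta\|^2, \tag{3}$$
where the minimum is over $\|\tilde u_t\|\le\lambda$, $\|\tilde u_0\|\le\iota\lambda$ and $\tilde u_n=0$. The function $\Phi$ is convex, and its gradient $\hat\theta$ is 1-Lipschitz. So the Jacobian $\mathsf J$ of $\hat\theta$ exists almost everywhere and satisfies $0\preceq \mathsf J\preceq I$.

For a unit vector $e$, the *block problem* of length $N$ is (1) on $N$ observations with the penalty
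$$\lambda\sum_{t=1}^{N-1}\big\{\|\vartheta_{t+1}-\vartheta_t\|-\langle e,\vartheta_{t+1}-\vartheta_t\rangle\big\}.$$
It satisfies (2) and (3) with the boundary values $u_0=u_N=\lambda e$. We write $\Phi_e$ for its value in (3) and $K_N$ for its number of knots.

**Lemma 1.** *Let $\theta$ jump by $be$ at $\tau_1<\dots<\tau_s$, and fix the noise. For all large $b$, $\widehat{\mathcal M}$ contains every $\tau_k$ and every knot of the block problems with data $(\varepsilon_t)_{\tau_k<t\le\tau_{k+1}}$.*

### 2.2 Distributional Assumptions on the Noise

We compare three conditions.

**N1** For each $j$, the variables $\varepsilon_{j1},\dots,\varepsilon_{jn}$ are iid $N(0,1)$. The joint law of the $p$ series is unrestricted.

**N2** All $np$ variables are iid $N(0,1)$.

**N3** We have $\varepsilon=\varepsilon^{(1)}+\varepsilon^{(2)}$, where $\varepsilon^{(1)}$ satisfies N2 and $\varepsilon^{(2)}$ is independent of it.

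Under N3, let $\mathcal G_A$ be the event that $\|\sum_{t\in J}\varepsilon^{(2)}_t\|^2\le A|J|$ for every interval $J$.

**Remark II:** Under N1 all mixing coefficients of each series vanish, and $\mathrm P(|\varepsilon_{jt}|>x)\le\exp(1-x)$. So assumptions A5–A7 of [11] hold with $\gamma_1=\gamma_2=1$.

## 3 Main Results and Their Implications

### 3.1 Unrestricted Dependence Between Series

**Theorem 1.** *Let $p\ge3$ and $\lambda>0$.*

*(a) For any $1\le\tau_1<\tau_2<n$ there is a noise law satisfying N1, depending on $\lambda$, with the following property. If every series jumps upward by $b$ at $\tau_1$ and at $\tau_2$, then for all large $b$,*
$$\mathrm P\big(\{\tau_1,\tau_1+1,\dots,\tau_2\}\subset\widehat{\mathcal M}\big)\ge1-C\sqrt{p(\tau_2-\tau_1)}/\lambda .$$

*(b) If $2\le s<n$ and $\lambda^2\ge np/s$, the supremum of $\mathrm E|\widehat{\mathcal M}|$ over $\Theta_s$ and over noise laws satisfying N1 is at least $cn$.*

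**Remark III:** Take $\tau_1=1$, $\tau_2=n-1$ and the tuning of [11]. Then $|\widehat{\mathcal M}|=n-1$ with probability tending to one. Thus nothing smaller than $n-1$ can replace the right-hand side of inequality (17) in [11]. Faster mixing of each series and larger jumps do not help. Two changes at $n/3$ and $2n/3$ still give about $n/3$ knots. The proof couples Gaussian random walk bridges so that, with high probability, the vector they form stays on a sphere.

### 3.2 Independent Series

**Theorem 2.** *Assume N2, $2\le s<n$ and $\lambda^2\ge np/s$. If $p\ge\log n$ or $\lambda^2\ge n\log n$, then*
$$\sup_{\theta\in\Theta_s}\mathrm E|\widehat{\mathcal M}|\asymp\min\Big\{n,\ s\log\frac{2n}s+\Big(\frac{s^2np^2}{\lambda^2}\Big)^{1/3}\Big\}. \tag{4}$$
*The lower bound does not need the condition "$p\ge\log n$ or $\lambda^2\ge n\log n$".*

The upper bound requires no minimum spacing or jump size. The restriction $\lambda^2\ge np/s$ asks that $\lambda$ be at least the typical norm of the noise summed over an average segment.

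**Theorem 3.** *Assume N3, $1\le s<n$, $A\ge0$ and $2\lambda^2\ge n(p+\log n+A)$. For every $\theta\in\Theta_s$,*
$$\mathrm E\big[|\widehat{\mathcal M}|\,1_{\mathcal G_A}\big]\le C\Big\{(1+A)^{1/3}s\log\frac{2n}s+\Big(\frac{s^2np^2}{\lambda^2}\Big)^{1/3}\Big\}. \tag{5}$$

**Remark IV:** Raising $\lambda$ removes the dependence on $p$ in (4), at a cost in accuracy. Suppose that N2 holds, $s\ge2$, $\lambda^2\ge np/s$, and the worst-case expected model size is at most $Ts\le cn$. Then the lower bound in (4) forces $\lambda^2\ge cnp^2/(sT^3)$.

Now consider alternating jumps $\pm be$ with spacing $N=\lfloor n/(s+1)\rfloor$, and let $b\to\infty$. As in the proof of Lemma 1, $u\to\pm\lambda e$ at the changes. By (2), the errors $\hat\theta_t-\theta_t$ on an inner segment $J$ sum in the limit to $S_J\pm2\lambda e$. The worst-case squared error risk is therefore at least
$$4(s-1)\lambda^2/N\ge c\,sp\cdot p/T^3 .$$
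Least squares with known change points has risk $(s+1)p$. So keeping the model size within a factor $T$ of $s$ inflates the risk by a factor at least of order $p/T^3$.

## 4 Illustration

Take $s=2$ and $\lambda^2=9np\log(np)$. Table 1 lists what the theorems give.

| Noise | Worst-case expected number of selected points |
|---|---|
| One Gaussian series | $\asymp\log n$ |
| N2 | $\asymp\min\{n,\ \log n+(p/\log(np))^{1/3}\}$ |
| N1 with $p\ge3$ | $(1-o(1))\,n$ |
| N1 plus independent N2 noise | $\le Cp^{1/3}(\log n)^{4/3}$ |

Table 1: Consequences of Theorems 1–3 for two true change points.

For the last row, Jensen's inequality gives $\mathrm E\exp\{\|S_J\|^2/(4p|J|)\}\le\sqrt2$ for noise satisfying N1. Hence $\mathrm P(\mathcal G_A^c)\le2n^{-2}$ for $A=16p\log n$. With three series, adding artificial white noise to the data thus lowers the worst case from about $n$ to $O((\log n)^{4/3})$.

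Our results do not cover adaptive weights or a data-driven $\lambda$.

## Appendix

We use Stein's identity [12] in the following form: $\mathrm E\langle\zeta,f(\zeta)\rangle=\mathrm E\operatorname{div}f(\zeta)$ for a standard Gaussian vector $\zeta$ and a Lipschitz map $f$. We also use the elementary inequality
$$\Delta(\|f\|^2)_t\ge2\langle f_t,\Delta f_t\rangle. \tag{6}$$

**Proof of Lemma 1:** By (2), $\|\hat\theta_t-Y_t\|\le2\lambda$. So the fitted jump at $\tau_k$ is $be+O(1)$, and $u_{\tau_k}\to\lambda e$. On $(\tau_k,\tau_{k+1}]$, the sequence $\hat\theta-\theta$ solves (1) with $\iota=0$ and data $\varepsilon$, after $u_{\tau_k}$ is subtracted from the first observation and $u_{\tau_{k+1}}$ is added to the last. By continuity in the data, it converges to the block solution. Nonzero jumps of the limit are eventually nonzero. □

**Proof of Theorem 1:** Put $a=\lambda/\sqrt p$ and $e=\mathbf 1/\sqrt p$, so that $\lambda e=a\mathbf 1$. For $N\ge2$ we construct noise on a block that satisfies N1 and
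$$\mathrm P(K_N=N-1)\ge1-C\sqrt N/a. \tag{7}$$
We may assume $a\ge\sqrt N$.

Split the series into $d$ groups whose sizes differ by at most one. Take $d=3$, except that $d=4$ when $p=4$. The group proportions $\pi_j$ lie in $[1/5,3/7]$. Series in the same group receive the same noise, so we work in $\mathbb R^d$ with $\langle x,y\rangle_\pi=\sum_j\pi_jx^jy^j$. The sphere of radius $\lambda$ becomes $\|x\|_\pi=a$.

**Non-probability part:** If $\|a\mathbf 1-W\|_\pi=a$, then $\langle\mathbf 1,W\rangle_\pi=\|W\|_\pi^2/(2a)$. If also $\|W\|_\pi\le a/5$, solving this relation for $W^d$ gives
$$\|W\|_\pi\le5\sum_{j<d}|W^j|. \tag{8}$$
Call $W$ *regular* if $\|a\mathbf 1-W\|_\pi=a$ and $\|W\|_\pi\le c_0a$, where $c_0$ is a small constant.

Given $G_1,\dots,G_{N-1}\in\mathbb R^2$, set $W_0=W_N=0$ and define $W_1,\dots,W_{N-1}$ recursively. At step $t$, put $k=N-t+1\ge2$ and $X=a\mathbf 1-W_{t-1}$.

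If $W_{t-1}$ is regular, the numbers $\pi_jX^j$ are positive and each is less than the sum of the others. They are then the side lengths of a planar polygon. So we can choose, measurably, unit vectors $\nu_j\in\mathbb R^2$ with $\sum_j\pi_jX^j\nu_j=0$. This is the usual way to couple Gaussian variables with a constant sum; see [16]. If $W_{t-1}$ is not regular, take any fixed unit vectors. Define
$$\xi^j=-W^j_{t-1}/k+\sqrt{1-1/k}\,\langle\nu_j,G_t\rangle,\qquad W_t=W_{t-1}+\xi+(0,\dots,0,\rho),$$
where $\rho=0$ in the irregular case.

In the regular case, $2\langle X,W_{t-1}\rangle_\pi=-\|W_{t-1}\|_\pi^2$, and so
$$q:=\|X-\xi\|_\pi^2-a^2=\|\xi\|_\pi^2-\|W_{t-1}\|_\pi^2/k .$$
With $y=X^d-\xi^d$, set
$$\rho=\chi\Big(\frac{\|G_t\|}{c_0a}\Big)\Big\{y-\sqrt{y^2-q/\pi_d}\Big\},$$
where $\chi$ is a smooth cutoff equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$.

Let $R=\|G_t\|+\|W_{t-1}\|_\pi/\sqrt k$. On the support of the cutoff we have $R\le3c_0a$, $y\ge a/2$, $|q|\le CR^2$ and $\|\partial q/\partial G_t\|\le CR$. Thus, for small $c_0$, $\rho$ is well defined and
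$$|\rho|\le CR^2/a,\qquad \|\partial\rho/\partial G_t\|\le\min\{CR/a,\ 1/4\}. \tag{9}$$
By construction, if $W_{t-1}$ is regular and $\|G_t\|\le c_0a$, then
$$\|a\mathbf 1-W_t\|_\pi=a,\qquad \|W_t\|_\pi\le a/5. \tag{10}$$

For $g\in\mathbb R$ and $\eta>0$, put
$$u_t=a\mathbf 1-W_t,\qquad \vartheta_t=g\mathbf 1+\eta\sum_{r=1}^{t-1}u_r,\qquad x_t=\vartheta_t+\nabla W_t. \tag{11}$$
If every $W_t$ is regular, these satisfy (2) for the block problem with data $x$, with all $\mu_t=\eta$. In that case $K_N=N-1$.

**Probability part:** Let the $G_t$ be iid $N(0,I_2)$, and let $g\sim N(0,1/N)$ be independent of them. The step at time $t$ of a standard Gaussian random walk bridge has conditional mean $-W_{t-1}/k$ and variance $1-1/k$. Hence $W^j$ is exactly such a bridge for each $j<d$.

By (8) and (10), at the first irregular time either $\|G_t\|>c_0a$ or $\sum_{j<d}|W_t^j|>c_0a/5$. By a union bound and Kolmogorov's maximal inequality, such a time exists with probability at most $CN/a^2$.

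It remains to control the law of $W^d$. Condition on the past and on the component of $G_t$ orthogonal to $\nu_d$. The standardized step of $W^d$ then has the form $Z+r(Z)$, where $Z\sim N(0,1)$, $r=\rho/\sqrt{1-1/k}$ and $|r'|\le1/2$. By a change of variables and $\mathrm EZr=\mathrm Er'$, its Kullback–Leibler divergence from $N(0,1)$ is
$$\mathrm E\{Zr+r^2/2-\log(1+r')\}\le\mathrm E\{r^2/2+(r')^2\}.$$
For $j<d$ we have $\operatorname{Var}W^j_{t-1}\le k$. So (8) gives $\mathrm E[R^4;\,W_{t-1}\text{ regular}]\le C$. By (9), the chain rule and convexity of the divergence, the law of $W^d$ has divergence at most $CN/a^2$ from the bridge law. By Pinsker's inequality, the total variation distance is at most $C\sqrt N/a$.

In (11), the series $x^j$ is an affine function $T_\eta(W^j,g)$ of its own bridge and $g$ only. The invertible linear map $T_0$ sends an exact bridge and $g$ to a $N(0,I_N)$ vector, and $T_\eta\to T_0$ as $\eta\to0$. For small $\eta$, each $x^j$ is therefore within total variation distance $C\sqrt N/a$ of $N(0,I_N)$. By maximal coupling, replace each of the $d\le4$ series by an exactly $N(0,I_N)$ series that differs from it with at most this probability. This proves (7).

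For (a), use this noise on $(\tau_1,\tau_2]$ and independent Gaussian noise elsewhere. Then apply Lemma 1 and Fatou's lemma, enlarging $C$.

For (b), take $N=\lfloor cn/s\rfloor$ with $c$ so small that the right side of (7) is at least $1/2$. Use a staircase with $s-1$ independent blocks of length $N$. If $N<2$, the $s$ true changes already number at least $cn/2$. □

**Proof of Theorem 3 and of the upper bound in Theorem 2:** Condition on $\varepsilon^{(2)}$ and assume $\mathcal G_A$. Theorem 2 is the case $\varepsilon^{(2)}=0$, $A=0$. Put $\bar p=p+\log n+A$ and $h=\lambda^2/\bar p$. Under the hypotheses of either theorem, $h\ge n/(2s)$, and one of the following holds:

(i) $h\ge n/2$;

(ii) $A=0$ and $p\ge\log n$.

We may assume that $n/s$ exceeds a large constant, since otherwise (5) is trivial.

Let $H=2\lceil C_2h\rceil$. Let $\mathcal E$ be the event that
$$\|S_J\|^2\le C_1\bar p|J|\ \text{ for all intervals }J,\qquad \sum_{r<t<r+H}\mu_t\ge\frac1H\ \text{ for all }1\le r\le n-H. \tag{12}$$
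For large $C_1,C_2$ we have $\mathrm P(\mathcal E^c)\le n^{-2}$. Indeed, the first part follows from chi-squared tail bounds, and the second part is void in case (i). In case (ii), suppose it fails at $r$. By (2), the sums of $Y$ over the two halves of $(r,r+H]$ then differ in norm by at most $4\lambda+\lambda/2$. This difference is Gaussian with covariance $HI_p$. A noncentral chi-squared variable is stochastically larger than a central one, so the probability is at most
$$\mathrm P(\chi_p^2\le25p/C_2)\le(75/C_2)^{p/2}\le n^{-4}.$$

A *window* is an interval $I=(\alpha,\beta]$ on which $\theta$ is constant and whose length $L$ is a power of two with $8\le L\le c_1h$. Here $c_1$ is a small constant. Its *core* is $[\alpha+3L/8,\alpha+5L/8]$. Let $K(I)$ be the number of knots in the core. We shall prove
$$\mathrm E[K(I)1_{\mathcal E}]\le C\Gamma^{2/3},\qquad \Gamma=\sqrt{1+A}+p\sqrt L/\lambda. \tag{13}$$

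**Non-probability part:**

*Step 1: removing the noise inside the window.* Form $Y^0$ by replacing the observations in $I$ with their average. Let $(\hat\theta^0,u^0,\mu^0)$ solve (2) for $Y^0$. For $\alpha<t<\beta$ we have $\Delta u_t^0=\mu_t^0u_t^0$. If $\mu_t^0>0$, then (6) gives $\Delta(\|u^0\|^2)_t>0$ at a maximum of $\|u^0\|$, which is impossible. So $\mu^0$ vanishes on $(\alpha,\beta)$, and $u^0$ is affine on $[\alpha,\beta]$.

Let $W_t=\sum_{i\le t}(Y_i-Y_i^0)$, which vanishes outside $(\alpha,\beta)$. Put
$$w=u+W-u^0,\qquad \Omega=\max_t\big\{\|W_t\|^2+2|\langle u^0_t,W_t\rangle|\big\}.$$
We claim that
$$\max_t\|w_t\|^2\le\Omega. \tag{14}$$
We have $\nabla w=\hat\theta-\hat\theta^0$, $\Delta w=\mu u-\mu^0u^0$ and $w_n=0$. Suppose $w\ne0$, and let $t$ be the last maximizer of $\|w_t\|$.

If $t=0$, then $\langle u_0-u_0^0,\hat\theta_1-\hat\theta_1^0\rangle<0$, contrary to the monotonicity of subgradients. So $t\ge1$, and (6) gives $\langle w_t,\mu_tu_t-\mu_t^0u_t^0\rangle<0$. Monotonicity also excludes $W_t=0$. Hence $\alpha<t<\beta$, $\mu_t>0$ and $\langle w_t,u_t\rangle<0$. It follows that
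$$\lambda^2+\|w_t\|^2\le\|u_t-w_t\|^2=\|u_t^0-W_t\|^2\le\lambda^2+\Omega,$$
which proves (14).

On $\mathcal E$ we have $\Omega\le\delta^2\lambda^2$, where $\delta$ can be made as small as we wish by decreasing $c_1$. In particular, $\|u_t-u_t^0\|\le2\delta\lambda$.

*Step 2: the fitted variation.* Let $F=\|u+W\|^2$. Inside the window $\Delta(u+W)=\mu u$. When $\|W_t\|\le\lambda/2$ for all $t$, (6) and (14) give
$$\Delta F_t\ge\lambda^2\mu_t,\qquad \big|F_t-\|u_t\|^2\big|=\big|2\langle u_t^0+w_t,W_t\rangle-\|W_t\|^2\big|\le3\Omega. \tag{15}$$
So $F$ is convex on $[\alpha,\beta]$, is at most $\lambda^2+3\Omega$, and is at least $\lambda^2-3\Omega$ at knots. Let $t_1\le t_2$ be the first and last knots in the middle half $[\alpha+L/4,\beta-L/4]$, if there are any. Then
$$\lambda^2\sum_{t=t_1}^{t_2}\mu_t\le\frac{F_\beta-F_{t_2}}{\beta-t_2}+\frac{F_\alpha-F_{t_1}}{t_1-\alpha}\le\frac{48\Omega}L .$$
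Hence, on $\mathcal E$,
$$V:=\sum_{t=\alpha+L/4}^{\beta-L/4}\|\hat\theta_{t+1}-\hat\theta_t\|\le\frac{48\Omega}{\lambda L}. \tag{16}$$

*Step 3: a direction determined by $Y^0$.* Let $e=u^0_\alpha/\|u^0_\alpha\|$, or a fixed unit vector if $u^0_\alpha=0$. Let $\mathcal A$ be the event that $\langle u^0_t,e\rangle\ge3\lambda/4$ on $[\alpha,\beta]$. Suppose $\mathcal E$ holds and $t$ is a knot in the core. Since $u^0$ is affine,
$$(1-2\delta)^2\lambda^2\le\|u^0_t\|^2\le\lambda^2-\|u^0_\beta-u^0_\alpha\|^2/5 .$$
For small $\delta$ this implies $\mathcal A$. So $K(I)=0$ on $\mathcal E\setminus\mathcal A$. On $\mathcal E\cap\mathcal A$ we have
$$\langle u_t,e\rangle\ge\lambda/2,\qquad \alpha\le t\le\beta. \tag{17}$$

*Step 4: knots contribute to the Jacobian.* Work on $\mathcal E\cap\mathcal A$, at a point where $\mathsf J$ exists. Let $\omega$ be a sequence with $\omega_1=0$ that jumps only at knots. Let $P_t$ be the projection orthogonal to $u_t$, and put
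$$\mathcal Q(\omega)=\|\omega\|^2+\sum_{t\in\widehat{\mathcal M}}\|P_t(\omega_{t+1}-\omega_t)\|^2/\mu_t .$$
Insert $\hat\theta+x\omega$ in the maximum defining $\Phi(Y+xv)$ and expand to second order in $x$. This gives $\langle v,\mathsf Jv\rangle\ge2\langle v,\omega\rangle-\mathcal Q(\omega)$. Rescaling $\omega$ gives
$$\langle v,\mathsf Jv\rangle\ge\langle v,\omega\rangle^2/\mathcal Q(\omega). \tag{18}$$

Let $t_1<t_2<t_3$ be consecutive knots in the core. Put $g_i=t_{i+1}-t_i$, $q=1/g_1+1/g_2$ and
$$v=\big(1_{(t_1,t_2]}/g_1-1_{(t_2,t_3]}/g_2\big)e,\qquad T=S_{(t_1,t_2]}/g_1-S_{(t_2,t_3]}/g_2 .$$
Then $\|v\|^2=q$ and $\|T\|^2\le2C_1\bar pq$. Define
$$\lambda\omega_t=\begin{cases}0,&t\le t_1,\\ u_{t_1}/g_1,&t_1<t\le t_2,\\ T-u_{t_3}/g_2,&t_2<t\le t_3,\\ \gamma_tT,&t>t_3.\end{cases}$$
If $t_3+H>n$, take $\gamma\equiv1$. Otherwise put $m=\sum_{t_3<t<t_3+H}\mu_t$. Start from $\gamma_{t_3+1}=1$, let $\gamma_{t+1}=\gamma_t-\mu_t/m$ for $t_3<t<t_3+H$, and keep $\gamma=0$ afterwards. By (12), both $\sum\gamma_t^2$ and $\sum_{t>t_3,\,t\in\widehat{\mathcal M}}(\gamma_{t+1}-\gamma_t)^2/\mu_t$ are at most $H$.

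By (2),
$$u_{t_1}/g_1+u_{t_3}/g_2-T=(q+\mu_{t_2})u_{t_2}.$$
So the jumps of $\omega$ at $t_1,t_2,t_3$ are parallel to $u_{t_1},u_{t_2},u_{t_3}$, and the projections remove them. Using $q\ge1/L$ and $L\le c_1h$, we obtain
$$\mathcal Q(\omega)\le2q+2(L+H)\|T\|^2/\lambda^2\le Cq,\qquad \langle v,\omega\rangle\ge q/2-\|T\|/\lambda\ge q/4 .$$
By (18), $\langle v,\mathsf Jv\rangle\ge c\|v\|^2$. There are at least $K(I)/2-1$ such vectors $v$ with disjoint supports.

Split $(\alpha+3L/8,\alpha+5L/8]$ into cells of length $\ell$, where $\ell\le L/8$ is a power of two. Let $\mathcal V$ be the space of sequences $(f_te)$ supported on these cells, with $f$ summing to zero on each cell. The zero-sum conditions remove $L/(4\ell)$ dimensions, and $0\preceq\mathsf J\preceq I$. Therefore, with $P_{\mathcal V}$ the projection on $\mathcal V$,
$$K(I)1_{\mathcal E}\le C\operatorname{tr}(P_{\mathcal V}\mathsf J)1_{\mathcal A}+CL/\ell. \tag{19}$$

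**Probability part:** Condition on $Y^0$ and assume $\mathcal A$. This fixes $e$ and $\mathcal V$. The centered white noise on $I$ is independent of $Y^0$. Hence $\zeta=P_{\mathcal V}\varepsilon^{(1)}$ is standard Gaussian in $\mathcal V$ and independent of $Y-\zeta$. Let $\zeta^*$ be an independent copy of $\zeta$. The function $\varphi(x)=\mathrm E\Phi(Y-\zeta+x\zeta)$ is convex. By Stein's identity,
$$\mathrm E\operatorname{tr}(P_{\mathcal V}\mathsf J)=\varphi'(1)\le\frac{\varphi(\sqrt2)-\varphi(1)}{\sqrt2-1}\le3\,\mathrm E\{\Phi(Y+\zeta^*)-\Phi(Y)\}. \tag{20}$$

Let $B_t=\sum_{i\le t}\langle\zeta_i^*,e\rangle$, which is a Gaussian bridge on each cell. Let $\eta_j$ be the maximum of $|B|$ on cell $j$, so that $\mathrm E\eta_j^2\le C\ell$. Let $\psi^j$ equal 1 on cell $j$, including both endpoints, and fall linearly to 0 over a distance $\ell$ on each side. The function $\psi=\sum_j\eta_j\psi^j$ is supported in the middle half of the window and satisfies
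$$|B_t|\le\psi_t\le3\max_j\eta_j,\qquad \mathrm E\psi_t\le C\sqrt\ell,\qquad \mathrm E\|\nabla\psi\|^2\le CL/\ell .$$

Suppose $\mathcal E$ holds and $2\max\psi\le\lambda$. Then $0\le B+\psi\le\lambda$, so by (17) the sequence $\tilde u=u-(B+\psi)e$ is feasible in (3). Also $Y+\zeta^*+\nabla\tilde u=\hat\theta-(\nabla\psi)e$. Summation by parts gives
$$\Phi(Y+\zeta^*)-\Phi(Y)\le\sum_t\psi_t\|\hat\theta_{t+1}-\hat\theta_t\|+\tfrac12\|\nabla\psi\|^2. \tag{21}$$

In the remaining cases we use the general bound $\Phi(Y+\zeta^*)-\Phi(Y)\le\langle\zeta^*,\hat\theta\rangle+\|\zeta^*\|^2/2$.

- If $2\max\psi>\lambda$, it gives (21) with the extra term $\|\zeta^*\|^2/2$. This event has probability at most $n^{-2}$, because $\lambda^2/\ell\ge c_1^{-1}\log n$. By Cauchy–Schwarz, the extra term contributes at most $C$.
- On $\mathcal E^c$, averaging over $\zeta^*$ gives at most $n/2$. After averaging over $Y^0$, this also contributes at most $C$.

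Since $\psi$ is independent of $Y$, (16) and (19)–(21) yield, unconditionally,
$$\mathrm E[K(I)1_{\mathcal E}]\le C\Big\{\frac L\ell+\frac{\sqrt\ell\;\mathrm E\Omega}{\lambda L}\Big\}.$$

The white part of $W$ is independent of $u^0$, and each $u_t^0$ in the window is a convex combination of $u_\alpha^0$ and $u_\beta^0$. The other part of $W$ has norm at most $2\sqrt{AL}$, and $AL\le\lambda^2$. Doob's inequality therefore gives
$$\mathrm E\Omega\le C\{pL+\lambda\sqrt{(1+A)L}\}=C\lambda\sqrt L\,\Gamma .$$
The bound becomes $C(k+\Gamma/\sqrt k)$, where $k=L/\ell$ is any power of two in $[8,L]$. Choosing $k\asymp\Gamma^{2/3}$ proves (13). If $\Gamma^{2/3}>L$, then (13) is trivial.

Finally, let $L_*$ be the largest power of two not exceeding $c_1n/(2s)$. Consider a position $t$ at distance $r\ge8$ from the nearer end of its true segment. Let $L$ be the largest power of two not exceeding $\min(r,L_*)$. The window of length $L$ centered at the multiple of $L/4$ nearest to $t$ lies in the segment and has $t$ in its core.

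This uses $O(1)$ windows of each length $L<L_*$ per segment, and $O(s)$ windows of length $L_*$ in total. Only $O(s)$ positions are left uncovered. Let $N_i$ be the lengths of the at most $s+1$ segments. Summing (13) gives
$$\mathrm E|\widehat{\mathcal M}|\le C(1+A)^{1/3}\Big\{s+\sum_i\log(2N_i)\Big\}+C\Big(\frac{p}{\lambda}\Big)^{2/3}\Big\{sL_*^{1/3}+\sum_iN_i^{1/3}\Big\}.$$
Jensen's inequality gives (5). □

**Proof of the lower bound in Theorem 2:** We prove two bounds for the block problem under N2:
$$\mathrm EK_N+1\ge c\min\{N,(Np^2/\lambda^2)^{1/3}\}\qquad\text{if }N\le c_2\lambda^2/p, \tag{22}$$
$$\mathrm EK_N+1\ge\tfrac14\log N-C\qquad\text{if }N(p+\log N)^2\le\lambda^2. \tag{23}$$

These imply the theorem. Let $\bar N=n/s$. If $\bar N$ is bounded, the $s$ true changes suffice. Otherwise, Lemma 1 and Fatou's lemma give
$$\sup_{\Theta_s}\mathrm E|\widehat{\mathcal M}|\ge(s-1)(\mathrm EK_N+1)\qquad\text{for all }N\le\bar N/2 .$$
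Taking $N=\lfloor c_2\bar N\rfloor$ in (22) gives the lower bound $c\min\{n,s(\bar Np^2/\lambda^2)^{1/3}\}$. If $\bar Np^2/\lambda^2\ge\sqrt{\bar N}/4$, this also dominates $cs\log(2\bar N)$. If not, (23) applies with $N=\lfloor\sqrt{\bar N}\rfloor$ and gives the logarithmic term.

**For** (22), we may assume that $p$, $N$ and $Np^2/\lambda^2$ exceed a large constant, since otherwise the claim is trivial. Let $W_t=S_{(0,t]}-(t/N)S_{(0,N]}$. Define $w,\Omega,F$ as in Steps 1 and 2, with $u^0\equiv\lambda e$. The proofs of (14) and (15) apply unchanged. By Markov's inequality, with probability at least $3/4$,
$$\Omega\le C(pN+\lambda\sqrt N). \tag{24}$$

**Non-probability part:** Assume (24). Let $\mathsf G_{tr}=\min(t,r)\{N-\max(t,r)\}/N$ be the Green function of $-\Delta$. Since $\Delta w=\mu u$ and $w_0=w_N=0$,
$$u_t=\lambda e-W_t+w_t,\qquad w_t=-\sum_r\mathsf G_{tr}\mu_ru_r. \tag{25}$$
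By (15) and $F_0=F_N=\lambda^2$, we have $\lambda^2\sum_r\mathsf G_{tr}\mu_r\le\lambda^2-F_t$. The left side is largest at a knot, or vanishes if there is none. So
$$\varrho:=\max_t\sum_r\mathsf G_{tr}\mu_r\le3\Omega/\lambda^2 .$$
For small $c_2$ and large $p$, (24) then gives
$$\varrho\le1/50,\qquad \varrho^2\lambda^2/N\le p/50. \tag{26}$$
Let $\mathcal K$ consist of the knots together with $0$ and $N$. By (25) and (26), for every vector $z$,
$$\max_{t\in\mathcal K}|\langle u_t,z\rangle|\le2\max_{t\in\mathcal K}|\langle\lambda e-W_t,z\rangle|. \tag{27}$$

Fix $t_0\in[N/3,2N/3]$, and put $\ell=\max\{2,\lceil(N\lambda/p)^{2/3}\rceil\}\le N$. For subintervals $I,J,U$ of $(0,N]$, define
$$Q(I,J)=\langle S_I,S_J\rangle-p|I\cap J|,\qquad Z(U)=\max_{I\subset U,\ J}\big\{\lambda|\langle e,S_I\rangle|+|Q(I,J)|\big\},$$
$$\Xi=\max_{\ell\le k\le N}k^{-1}Z\big((t_0-k,t_0+k]\cap(0,N]\big).$$

Let $t_1<t_0\le t_2$ be consecutive elements of $\mathcal K$, and suppose $g=t_2-t_1\ge\ell$. Put $m=t_1+\lfloor g/2\rfloor$ and $x=(m-t_1)/g\in[1/3,1/2]$. Define
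$$B=S_{(t_1,m]}-xS_{(t_1,t_2]},\qquad D=W_{t_2}-W_{t_1}.$$
Both $Z((t_1,t_2])$ and $(g/N)Z((0,N])$ are at most $g\Xi$. No $t\in\mathcal K$ lies strictly between $t_1$ and $t_2$. Expanding by bilinearity gives, for all $t\in\mathcal K$,
$$\begin{aligned}\|B\|^2&\ge px(1-x)g-Cg\Xi,&\qquad |\langle\lambda e-W_t,B\rangle|&\le Cg\Xi,\\ \|D\|^2&\le pg(1-g/N)+Cg\Xi,&\qquad |\langle\lambda e-W_t,D\rangle|&\le pg+Cg\Xi.\end{aligned} \tag{28}$$

The fit is constant on $(t_1,t_2]$, so $u_m=(1-x)u_{t_1}+xu_{t_2}-B$. Since $\|u_m\|\le\lambda=\|u_{t_1}\|=\|u_{t_2}\|$,
$$x(1-x)\|u_{t_2}-u_{t_1}\|^2\ge\|B\|^2-2\langle(1-x)u_{t_1}+xu_{t_2},B\rangle .$$
By (27) and (28),
$$\|u_{t_2}-u_{t_1}\|^2\ge pg-Cg\Xi. \tag{29}$$

On the other hand, $u_{t_2}-u_{t_1}=-D+g\nabla w_{t_0}$. We have $|\mathsf G_{t_0r}-\mathsf G_{t_0-1,r}|\le3\mathsf G_{t_0r}/N$. So $g\nabla w_{t_0}$ is a combination of the vectors $u_r$, $r\in\mathcal K$, with total absolute weight at most $3\varrho g/N$. By (26)–(28),
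$$\|u_{t_2}-u_{t_1}\|^2\le\|D\|^2+\frac{12\varrho g}N(pg+Cg\Xi)+\frac{9\varrho^2\lambda^2g^2}{N^2}\le pg-\frac{pg^2}{2N}+Cg\Xi .$$
Comparing with (29), we conclude that (24) implies
$$g\le\max\{\ell,\ CN\Xi/p\}. \tag{30}$$

**Probability part:** The variable $Q(I,J)$ is a sum of $p$ iid centered terms, and its $L^4$ norm is at most $C\sqrt{p|I||J|}$. It is additive in $I$ and in $J$. Every subinterval of $U$ is a disjoint union of dyadic subintervals, at most two from each generation. The same is true for $(0,N]$.

For generations $i$ and $j$ there are at most $2^{i+j}$ pairs of dyadic intervals. The maximum of $|Q|$ over these pairs has expectation at most
$$C\,2^{(i+j)/4}\sqrt{p|U|N2^{-i-j}} .$$
Sum over $i,j$, and use Doob's inequality for the linear term of $Z$. Since $pN\le\lambda^2$, this gives $\mathrm EZ(U)\le C\lambda\sqrt{|U|}$. Splitting the range of $k$ dyadically gives $\mathrm E\Xi\le C\lambda/\sqrt\ell$.

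With probability at least $1/2$, both (24) and $\Xi\le C\lambda/\sqrt\ell$ hold. Then (30) shows that the fitted piece containing $t_0$ has length $g(t_0)\le C\ell$. Since $K_N+1=\sum_{t=1}^N1/g(t)$, we get $\mathrm EK_N+1\ge cN/\ell$. This is (22).

**For** (23), we may assume that $N$ is large. Write $\varepsilon_t=\varepsilon_t^\perp+\zeta_te$ with $\varepsilon_t^\perp\perp e$. Let $\bar\varepsilon^\perp$ and $W$ be the mean and the bridge of $\varepsilon^\perp$. By chi-squared tail bounds, with probability at least $1/2$,
$$\|W_t\|^2\le\lambda\psi_t\ \text{ for all }t,\qquad\text{where }\psi_t=C(p+\log N)\min(t,N-t)/\lambda\le\lambda .$$
Fix such an $\varepsilon^\perp$. The sequence $(\lambda-\psi_t)e-W_t$ is feasible in the dual of the block problem, so
$$\Phi_e(\varepsilon^\perp)\le\tfrac N2\|\bar\varepsilon^\perp\|^2+\tfrac12\|\nabla\psi\|^2\le\tfrac N2\|\bar\varepsilon^\perp\|^2+C .$$

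Let $\Pi\zeta$ be the projection of $\zeta$ on the cone of nondecreasing sequences. The sequence $\bar\varepsilon^\perp+(\Pi\zeta)_te$ has zero block penalty, so
$$\Phi_e(\varepsilon)\ge\tfrac N2\|\bar\varepsilon^\perp\|^2+\tfrac12\|\Pi\zeta\|^2 .$$
For $\zeta\sim N(0,I_N)$ it is known that $\mathrm E\|\Pi\zeta\|^2=\sum_{k=1}^N1/k$; see [1].

Let $f(\zeta)\in\mathbb R^N$ be the component of the block solution along $e$. Convexity gives $\langle\zeta,f(\zeta)\rangle\ge\Phi_e(\varepsilon)-\Phi_e(\varepsilon^\perp)$. The map $f$ is 1-Lipschitz. Almost everywhere on the set where $t$ is not a knot, the derivative of $f_{t+1}-f_t$ vanishes. So the Jacobian of $f$ has rank, and hence trace, at most $K_N+1$. Stein's identity yields
$$\mathrm E[K_N+1\mid\varepsilon^\perp]\ge\tfrac12\log N-C$$
on an event of probability at least $1/2$. This proves (23). □
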